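# A two-level method for mimetic finite differences on planar meshes without shape regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the lowest order nodal mimetic discretization of a diffusion problem with bounded contrast on a simply connected polygon. The cells are convex and have boundedly many vertices, but they may be arbitrarily flat. Suppose that piecewise linear functions on a fan triangulation of the cells approximate the gradients of quadratic polynomials to within $H$ in the maximum norm, with $H$ small relative to the domain. We prove that an equivalent system for edge unknowns then has a uniform two-level preconditioner. Its coarse mesh has size $H$ and is unrelated to the fine mesh. If every square of side $H$ contains boundedly many of the $N$ vertices, the nodal system is solved to relative energy error $\varepsilon$ in $O(N\log(N\rho/\varepsilon))$ arithmetic operations, where $\rho$ is the worst aspect ratio. Conversely, on triangulations of mesh size at most $H$, uniformity of the preconditioner forces approximation of order $H$ in the energy norm.

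## 1. Introduction

The mimetic finite difference (MFD) method [11] is defined on almost any polygonal mesh. This includes meshes obtained by cutting a grid along interfaces or fractures, whose cells can be arbitrarily flat. The theory of fast solvers covers much less. Antonietti, Verani and Zikatanov [2] obtained a uniform two-level preconditioner by comparing the MFD matrix with the graph Laplacian of the mesh. They assume that the cells split into boundedly many shape-regular triangles and that the fine mesh is a specific refinement of the coarse one. Later methods for polytopal discretizations allow agglomerated or irregular coarse cells [1, 6, 12]. To our knowledge, their analyses also rest on regularity of the fine cells.

The difficulty is already present on triangles, where MFD is the linear finite element method. The Laplacian preconditioner of Boman, Hendrickson and Vavasis [7] deteriorates with the quality of the elements. Bad elements can be treated by direct solves [4, 14], which is effective when there are few of them. For an arbitrary planar mesh one has nested dissection, at cost $O(N^{3/2})$ in classical arithmetic [21].

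Shape regularity is not needed for approximation. The maximum angle condition suffices [5], and even that condition is unnecessary [15, 18, 20]. Thus there are meshes on which the discretization is accurate although a fixed fraction of the cells is arbitrarily degenerate. Their stiffness matrices need not be uniformly equivalent to any graph Laplacian (Section 5).

The purpose of this paper is to show that, in the plane, *an approximation property can replace shape regularity altogether*. Let $\Lambda$ be the maximum norm error with which the mesh approximates gradients of quadratics; see (2.1). For convex cells with boundedly many vertices and small $H$, we prove the following.

- If $\Lambda\le H$, the edge formulation of the MFD system has a uniform two-level preconditioner at scale $H$ (Theorem 4.3).
- If, moreover, the vertices have density $O(H^{-2})$ at that scale, the nodal system can be solved in nearly linear time (Corollary 4.4).
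- On triangulations, the corresponding approximation property in the energy norm is necessary for the preconditioner to be uniform (Theorem 4.5).

The algorithm has classical components: a discrete Helmholtz decomposition [3], overlapping Schwarz for edge unknowns [9, 23], a non-matching coarse mesh [13, 25], and the sparse coarse form of [2]. The new part is the analysis. The usual proof multiplies by a cut-off function and interpolates, which is unstable on flat cells. We use a corrected product that preserves the continuity conditions exactly. Bounding the correction requires a Poincaré inequality at scale $\Lambda$ for discontinuous functions. The related estimates in [8, 10, 19] assume mesh regularity or bounded circumradii. Ours follows from a quadratic identity, in the spirit of compensated compactness, tested with Whitney's forms $f\,dg-g\,df$ [24].

Section 2 describes the discretization and its edge formulation. Section 3 proves the Poincaré inequality. The preconditioner is analyzed in Section 4, and Section 5 gives examples.

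## 2. Model problem and its mimetic discretization

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz polygon. We consider
$$-\operatorname{div}(\kappa\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$
where $0<\kappa_\star\le\kappa\le\kappa^\star$ and $\kappa$ has a constant value $\kappa_E$ on each cell $E$. Constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, $\kappa_\star$, $\kappa^\star$ and the integer $n$ below. We write $\|\cdot\|_D$ for the $L^2(D)$ norm and omit $D=\Omega$.

### 2.1 Domain partitioning

Let $\Omega_h$ be a conforming polygonal partition of $\Omega$ with $N$ vertices.

**Assumption 2.1.** Every cell is convex and has at most $n$ vertices. Angles equal to $\pi$ are allowed.

Let $h_E$ be the diameter of $E$, and set
$$h=\max_E h_E,\qquad s_E=h_E^2/|E|\ge1,\qquad \rho=\max_E s_E .$$

We choose a point $z_E$ in each cell as follows. Place a diameter of $E$ on the $x$-axis. In the middle half of that diameter, pick $x_0$ at distance at least $h_E/(4n+4)$ from the abscissae of all vertices of $E$. Let $z_E$ be the midpoint of the chord $E\cap\{x=x_0\}$. Joining each $z_E$ to the vertices of $E$ gives the *fan triangulation* $\mathcal T$, which is used only in the analysis. Define
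$$\Lambda=\sup_q\ \inf_{q_h}\ \|\nabla(q-q_h)\|_{L^\infty(\Omega)}.\tag{2.1}$$
Here $q$ ranges over quadratic polynomials whose Hessian has spectral norm at most one. The function $q_h$ is continuous and piecewise linear on $\mathcal T$, with no boundary condition.

Testing with $q=(\tau\cdot z)^2/2$ along an edge with unit tangent $\tau$ shows that the edge has length at most $2\Lambda$. Hence
$$h\le n\Lambda.\tag{2.2}$$

### 2.2 Mimetic finite difference discretization

Let $V_h$ be the space of vertex functions that vanish on $\partial\Omega$. Let $z_1,\dots,z_{n_E}$ be the vertices of $E$ in counterclockwise order, and let $\nu$ be the outer normal. Extend a vertex function $v$ linearly along the edges and put $g_E(v)=|E|^{-1}\int_{\partial E}v\nu$. The local form used in [2] is
$$a_h^E(v,v)=\kappa_E\Big(|E|\,|g_E(v)|^2+\sigma_E\min_{\ell}\sum_i|v(z_i)-\ell(z_i)|^2\Big),\qquad \sigma_E=\frac{\sum_i|z_{i+1}-z_{i-1}|^2}{4|E|},$$
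where $\ell$ ranges over affine functions. Set $a_h=\sum_Ea_h^E$. Given any load vector $b$, we seek $u_h\in V_h$ with
$$a_h(u_h,v)=(b,v)\qquad\forall v\in V_h.\tag{2.3}$$

**Lemma 2.2.** On every cell,
$$a_h^E(v,v)\simeq\min_\ell\Big(|E|\,|\nabla\ell|^2+s_E\max_i|v(z_i)-\ell(z_i)|^2\Big).\tag{2.4}$$
In particular,
$$s_E^{-1}(\operatorname{osc}_Ev)^2\lesssim a_h^E(v,v)\lesssim s_E(\operatorname{osc}_Ev)^2.\tag{2.5}$$

*Proof.* Clearly $\sigma_E\lesssim s_E$. The longest edge $z_iz_{i+1}$ has length at least $2h_E/n$. If $n_E\ge4$, the segments $z_{i-1}z_{i+1}$ and $z_iz_{i+2}$ meet, so their lengths add up to at least that much. If $n_E=3$, the vectors $z_{i+1}-z_{i-1}$ are the edges themselves. Thus $\sigma_E\simeq s_E$.

Next, $g_E(\ell)=\nabla\ell$. Since the perimeter is at most $\pi h_E$, we also have $|E||g_E(w)|^2\le\pi^2s_E\max_i|w(z_i)|^2$ for every $w$. These facts give (2.4). Taking $\ell$ constant gives the upper bound in (2.5). The lower bound follows from $\operatorname{osc}_E\ell\le h_E|\nabla\ell|$ and $s_E\ge1$. ∎

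### 2.3 The edge formulation

Let $Z$ be the space of families $t=(t_E)$, where $t_E$ is a linear functional of the vertex values on $E$ that vanishes on constants. Give $Z$ the Hilbert norm
$$\|t\|_*^2=\sum_E\sup_{v}\frac{t_E(v)^2}{a_h^E(v,v)}.$$
Let $Y_h$ be the space of real functions on the edges of $\Omega_h$, including the boundary edges. For $v\in V_h$ and $p\in Y_h$, define $\mathcal Av,\ \mathcal Cp\in Z$ by
$$(\mathcal Av)_E=a_h^E(v,\cdot),\qquad(\mathcal Cp)_E(w)=\sum_ip_{z_iz_{i+1}}\big(w(z_{i+1})-w(z_i)\big).$$
Set $c_h(p,p')=(\mathcal Cp,\mathcal Cp')_*$. This form is assembled cell by cell from the pseudoinverses of the local MFD matrices. Its kernel consists of the constants. On triangles it is the Crouzeix–Raviart form with coefficient $\kappa^{-1}$, and the decomposition below is that of Arnold and Falk [3].

**Lemma 2.3.** We have the orthogonal decomposition $Z=\mathcal AV_h\oplus\mathcal CY_h$. Moreover,
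$$c_h(p,p)\simeq\sum_E\Big(\frac1{|E|}\Big|\sum_{e\subset\partial E}p_e|e|\nu_e\Big|^2+s_E^{-1}(\operatorname{osc}_Ep)^2\Big).\tag{2.6}$$

*Proof.* For $v\in V_h$ we have $(t,\mathcal Av)_*=\sum_Et_E(v)$. For $t=\mathcal Cp$ this vanishes, because interior edges cancel and $v=0$ on the boundary. Euler's formula gives
$$\dim V_h+\dim Y_h-1=\sum_E(n_E-1)=\dim Z,$$
which proves the decomposition.

To obtain (2.6), use (2.4) and take the supremum over $v=\ell+w$, with $\ell$ and $w$ independent. The affine part gives the first term. The part $w$ gives $s_E^{-1}$ times the square of the total variation of $p$ around $\partial E$. ∎

Suppose that $t^0\in Z$ satisfies $\sum_Et^0_E(v)=(b,v)$ on $V_h$, and that $p$ solves
$$c_h(p,p')=(t^0,\mathcal Cp')_*\qquad\forall p'\in Y_h.\tag{2.7}$$
Lemma 2.3 then gives $t^0-\mathcal Cp=\mathcal Au_h$. We shall precondition (2.7).

## 3. Poincaré estimates

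### 3.1 Potentials and corrected products

Write $\nabla_h$ for the gradient taken triangle by triangle in $\mathcal T$. On each interior edge of $\mathcal T$, fix a unit tangent $\tau$. A prime denotes the derivative in arclength, $[\cdot]$ the left trace minus the right trace, and $\{\cdot\}$ the average of the two. Define
$$X=\Big\{\psi:\ \psi|_T\in H^1(T)\ \ \forall T\in\mathcal T,\quad\int_e[\psi]=0\ \text{ on every interior edge } e\Big\}.$$
The *moment* of $\psi\in X$ on $e$ is $m(s)=\int_0^s[\psi]$. It vanishes at both ends of $e$.

A *potential* of $\psi$ is a vector field $W$ which is $H^2$ on each triangle, is single-valued at the vertices, and satisfies
$$\nabla_hW=\psi I+G\qquad\text{with }G\in H^1(\Omega)^{2\times2}.$$

**Lemma 3.1.** Let $\psi\in X$.

(i) If $G\in H^1(\Omega)^{2\times 2}$ and the rows of $\psi I+G$ are curl-free in each triangle, then $\psi$ has a potential with this $G$. There is always a choice with $\|\nabla G\|\lesssim\|\nabla_h\psi\|$.

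(ii) Every potential satisfies $[W]=m\tau$. For smooth $f$, the *corrected product*
$$\psi_f=f\psi+\nabla f\cdot W\tag{3.1}$$
belongs to $X$ and has moment $fm$.

(iii) The field $F=(\nabla_hW)W$ satisfies $[F]=(m\{W\})'$.

*Proof.* (i) Integrate $\psi I+G$ in each triangle. The increment along an edge is $\int_e(\psi I+G)\tau$, which is the same from both sides. Since $\Omega$ is simply connected, the constants of integration can be matched at all vertices.

The curl conditions prescribe the curls of the rows of $G$ to be the piecewise derivatives $\partial_y\psi$ and $-\partial_x\psi$. Extend these by zero to a disc containing $\Omega$, solve two Dirichlet problems for the Laplacian, and take rotated gradients.

(ii) We have $[W]'=[\psi]\tau$, and $[W]$ vanishes at the vertices. Hence $[W]=m\tau$ and $[\psi_f]=fm'+f'm$.

(iii) We compute $[F]=[\nabla_hW]\{W\}+\{\nabla_hW\}[W]=m'\{W\}+m\{W\}'$. ∎

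### 3.2 Local estimates

Call a ball $B$ *regular* if $\Omega\cap2B$ is a disc, a half-disc, or a sector at a corner of $\Omega$, with the same centre as $B$. Put $D=\Omega\cap B$ and $D'=\Omega\cap\frac12B$. Up to similarity there are finitely many such sets $D$. In this subsection we dilate $\Omega$ and the mesh so that $B$ is the unit ball. This divides $\Lambda$ by the original radius. All constants depend only on the shape of $D$.

On a bounded Lipschitz domain, the divergence has a bounded linear right inverse from mean-zero $L^2$ functions to $H^1_0$ fields (Bogovskii; see [17, Section III.3]). The same holds for the curl, by rotation. Thus, if $\chi\in X$ vanishes outside $D$ and $\int\nabla_h\chi=0$, we may use in Lemma 3.1(i)
$$G=\mathcal G(\nabla_h\chi)\in H_0^1(D)^{2\times2},$$
extended by zero. Here $\mathcal G$ is a bounded linear operator that depends only on $D$.

The next lemma is the main step.

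**Lemma 3.2.** Let $\Lambda\le1$. Suppose that $\chi\in X$ and its moments vanish outside a compact subset of $B$, and that $\int\nabla_h\chi=0$. With $S=\|\nabla_h\chi\|$ and $G=\mathcal G(\nabla_h\chi)$,
$$\|\chi\|^2\lesssim S\,\big(\|G\|+\Lambda S\big).$$

*Proof.* Let $U$ be a potential with $\nabla_hU=\chi I+G$. Then $\|G\|+\|\nabla_h^2U\|\lesssim S$. On the connected set $\Omega\setminus\overline B$, the field $U$ has zero gradient and no jumps, so we may take $U=0$ there. Along the straight sides of $D$ we have $U'=\chi\tau$. Hence $U$ is tangent to $\partial\Omega$.

Put $F=(\nabla_hU)U$, which is $H^1$ on each triangle. On a side of $\Omega$, it is a multiple of the tangential derivative of $U$, so it is tangent too. By Lemma 3.1(iii), its jumps have mean zero. The divergence theorem gives
$$0=\sum_T\int_T\operatorname{div}F=\sum_T\int_T\Big(\operatorname{tr}\big((\chi I+G)^2\big)+U\cdot\nabla\operatorname{div}U\Big).$$
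Since $\operatorname{tr}((\chi I+G)^2)\ge\chi^2-C|G|^2$, we obtain
$$\|\chi\|^2+\|\nabla_hU\|^2+\|\nabla_hF\|_{L^1}\lesssim\|G\|^2+S\|U\|.\tag{3.2}$$

It remains to bound $U$. Choose linear, possibly oblique, coordinates $(x,y)$ centred in $B$ such that $\partial\Omega\cap B\subset\{xy=0\}$. Take components in these coordinates. The term $\chi I$ is still diagonal, so $\partial_yU_1=G_{12}$ in each triangle.

Let $q=x^2/2$. By (2.1), after adding a constant to $q_h$, the error $w=q-q_h$ satisfies $|w|+|\nabla w|\lesssim\Lambda$ on $D$. Consider the one-form
$$\Theta=F_1\,(y\,dw-w\,dy)+\tfrac12U_1^2\,y\,dx.$$
On an interior edge put $\omega=yw'-wy'$, which is the same from both sides. Since $q_h$ is affine on the edge, $\omega'=y(x')^2$. If $m$ is the moment of $\chi$, then
$$[F_1]=(m\{U_1\})',\qquad[\tfrac12U_1^2]=m\{U_1\}x'.$$
Consequently
$$[\Theta](\tau)=(m\{U_1\})'\omega+m\{U_1\}\omega'=\big(m\{U_1\}\omega\big)',$$
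and the integral of this jump over the edge is zero.

The tangential trace of $\Theta$ also vanishes on $\partial\Omega$. On a side in $\{y=0\}$ we have $y=y'=0$. On a side in $\{x=0\}$ we have $U_1=F_1=0$. Elsewhere $U=0$.

Stokes' theorem now gives $\sum_T\int_Td\Theta=0$, where
$$d\Theta=\big(\tfrac12U_1^2+yU_1G_{12}\big)\,dy\wedge dx+dF_1\wedge(y\,dw-w\,dy)+2F_1\,dy\wedge dw .$$
Exchange the roles of $x$ and $y$ and combine the two resulting estimates. With (3.2), this yields
$$\|U\|^2\lesssim\|U\|\|G\|+\Lambda\big(\|G\|^2+S\|U\|\big)+\Lambda\|U\|\|\nabla_hU\|.$$
Young's inequality, (3.2) and $\Lambda\le1$ give $\|U\|\lesssim\|G\|+\Lambda S$. Insert this in (3.2) and use $\|G\|\lesssim S$. ∎

For a potential $W$, define
$$\mathcal E(D)=\min_{P}\big(\|W-P\|_D+\|\nabla_h(W-P)\|_D\big),$$
where $P$ ranges over affine vector fields. Define $\mathcal E(D')$ in the same way.

**Lemma 3.3.** There is a constant $C_0$ with the following property. For each $\delta\in(0,1)$ there is $\eta>0$ such that, if $\Lambda\le\eta$, every $\psi\in X$ and every potential of $\psi$ satisfy
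$$\mathcal E(D')\le C_0\big(\|\nabla_h\psi\|_D+\|\nabla G\|_D\big)+\delta\,\mathcal E(D).$$

*Proof.* For $W\in H^2(D)^2$ and $\psi\in H^1(D)$, the ordinary Poincaré inequality gives the estimate with $\delta=0$ and some constant $C_1$. Set $C_0=C_1+1$.

Suppose that the assertion fails for some $\delta$. Take a sequence of meshes with $\Lambda_k\to0$ and counterexamples $(\psi^k,W^k,G^k)$, all for the same $D$. Put $S_k=\|\nabla_h\psi^k\|_D+\|\nabla G^k\|_D$ and normalize so that $S_k+\mathcal E_k(D)=1$.

Subtract the minimizing affine field from $W^k$. Then move a constant from $\psi^k$ to the diagonal of $G^k$ so that $G^k_{11}$ has mean zero on $D$. Since $\psi^k=\partial_xW_1^k-G_{11}^k$, the functions $W^k$, $\psi^k$ and $\nabla_h\psi^k$ are bounded in $L^2(D)$, and $G^k$ is bounded in $H^1(D)$. Pass to a subsequence along which they converge weakly and $S_k\to S_\infty$. Denote the limits of $W^k,\psi^k,G^k$ by $W,\psi,G$.

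*Step 1: the jumps disappear in the limit.* Let $\mu^k$ be the tensor measure with density $m^k\tau\otimes\tau$ on the edges. For $g\in C_c^\infty(D)$ and a quadratic $q$, Stokes' theorem and Lemma 3.1(ii) give
$$\sum_T\int_Td\psi^k_g\wedge d(q-q_h)=\sum_e\int_e(gm^k)'(q-q_h)'=-\sum_e\int_egm^k\,\tau^T(\nabla^2q)\tau .$$
For a suitable $q_h$, the left side is $O(\Lambda_k)$. Thus $\mu^k\to0$ as distributions on $D$.

Let $J$ be the rotation by $\pi/2$. Up to sign, the jump part of the distributional gradient of $W^k$ is $\mu^kJ^T$. That of $\psi^k$ is $J\operatorname{div}\mu^k$, because the moments vanish at the vertices. Both tend to zero. Therefore
$$\psi\in H^1(D),\qquad\nabla_h\psi^k\rightharpoonup\nabla\psi,\qquad\nabla W=\psi I+G,\qquad W\in H^2(D)^2.$$

*Step 2: the convergence is strong on $D'$.* For $f\in C_c^\infty(B)$, put
$$\chi^k=f(\psi^k-\psi)+\nabla f\cdot(W^k-W),$$
extended by zero. This function lies in $X$ and has moment $fm^k$. By Step 1, $\nabla_h\chi^k\rightharpoonup0$ in $L^2(D)$.

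The vectors $\int\nabla_h\chi^k=\int_{\partial\Omega}\chi^k\nu$ therefore tend to zero. They lie in the span of the normals to the straight sides of $D$, which equals $\{\int_D\nabla g:g\in C_c^\infty(B)\}$. We may thus arrange $\int\nabla_h\chi^k=0$ by subtracting functions that tend to zero in a fixed finite-dimensional subspace of $C_c^\infty(B)$.

Now $\mathcal G(\nabla_h\chi^k)$ tends to zero weakly in $H_0^1(D)$, hence strongly in $L^2(D)$. Lemma 3.2 gives $\|\chi^k\|\to0$. Choosing $f$ equal to $1$, $x$ and $y$ on $\frac12B$ shows that $\psi^k\to\psi$ and $W^k\to W$ in $L^2(D')$. Since $G^k\to G$ in $L^2(D)$, also $\nabla_hW^k\to\nabla W$ in $L^2(D')$.

It follows that $\limsup_k\mathcal E_k(D')\le C_1S_\infty$. On the other hand, the counterexamples satisfy
$$\liminf_k\mathcal E_k(D')\ge C_0S_\infty+\delta(1-S_\infty)\ge C_1S_\infty+\delta.$$
This is a contradiction. ∎

### 3.3 The global estimate

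We return to the original scale.

**Theorem 3.4.** There is $H_0=H_0(\Omega)>0$ such that, if $\Lambda\le H\le H_0$, every $\psi\in X$ has a potential satisfying
$$\|W\|+H\|\nabla_hW\|+H^2\|\nabla G\|\lesssim H^2\|\nabla_h\psi\|.\tag{3.3}$$

*Proof.* For $r\le r_0(\Omega)$, choose regular balls $B_i$ with bounded overlap and radii in $[cr,r]$, such that the balls $\frac14B_i$ cover $\overline\Omega$. To do so, use radius $r$ at the corners, a small fixed multiple of $r$ along the sides, and a smaller fixed multiple in the interior.

Take the potential from Lemma 3.1(i). Define $\mathcal E$ as before, with a factor $r$ on the gradient term, and let $P_i$ be a minimizer on $D_i'$.

If $\frac14B_j$ and $\frac14B_l$ meet in $\Omega$, then $D_j'\cap D_l'$ contains a disc of radius comparable to $r$. All norms on affine fields are equivalent. Hence $\mathcal E(D_j')+\mathcal E(D_l')$ controls $P_j-P_l$, in the same weighted norm, within distance $O(r)$ of that disc. Each $D_i$ is connected and is covered by boundedly many of the balls $\frac14B_j$. Chaining these comparisons gives
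$$\sum_i\mathcal E(D_i)^2\lesssim\sum_i\mathcal E(D_i')^2.$$

If $\Lambda\le\eta cr$, Lemma 3.3 and scaling therefore yield
$$\sum_i\mathcal E(D_i')^2\le Cr^4\|\nabla_h\psi\|^2+C\delta^2\sum_i\mathcal E(D_i')^2,$$
with $C$ independent of $\delta$. Fix $\delta$ with $C\delta^2\le1/2$, which also fixes $\eta$. Set $r=H/(c\eta)$ and $H_0=c\eta r_0$. Then $r\simeq H$ and $\sum_i\mathcal E(D_i')^2\lesssim H^4\|\nabla_h\psi\|^2$.

Let $g_i$ be a smooth partition of unity on $\overline\Omega$, subordinate to the balls $\frac12B_i$, with $|\nabla^kg_i|\lesssim r^{-k}$ for $k\le2$. The field
$$W-\sum_ig_iP_i=\sum_ig_i(W-P_i)$$
is again a potential of $\psi$. The product rule gives (3.3). ∎

## 4. Two-level preconditioners

Fix $H\le H_0$, decreasing $H_0$ in terms of $\Omega$ when necessary. Obtain $\Omega_H$ by refining a fixed triangulation of $\Omega$ uniformly until its mesh size is at most $H$. Let $V_H$ be the continuous piecewise linear space on $\Omega_H$, with no boundary condition. As in [2], the coarse form involves only the coarse edges:
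$$b_H(\zeta,\zeta)=\sum_{zz'\text{ edge of }\Omega_H}(\zeta(z)-\zeta(z'))^2\simeq\|\nabla\zeta\|^2.$$

Let $\Pi:X\to Y_h$ take mean values on the edges of $\Omega_h$, and let $\Pi_H$ be its restriction to $V_H$. For $j\in\mathbb Z^2$, put $Q_j=H(j+(-1,1)^2)$. Let $Y_j\subset Y_h$ consist of the functions supported on edges that meet $Q_j$, and discard the trivial spaces.

Write $\mathsf C$, $\mathsf C_j$ and $\mathsf B_H$ for the matrices of $c_h$, of its restriction to $Y_j$, and of $b_H$. With $\mathsf R_j^T$ the inclusion of $Y_j$, the preconditioner is
$$\mathsf B=\Pi_H\mathsf B_H^{+}\Pi_H^T+\sum_j\mathsf R_j^T\mathsf C_j^{-1}\mathsf R_j.\tag{4.1}$$
Spectra are taken on $Y_h$ modulo constants. The additive Schwarz identity [23, 25] states that, on this quotient,
$$(\mathsf B^{-1}p,p)=\min\Big\{b_H(\zeta,\zeta)+\sum_jc_h(p_j,p_j):\ p=\Pi\zeta+\sum_jp_j,\ \zeta\in V_H,\ p_j\in Y_j\Big\}.\tag{4.2}$$

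### 4.1 Spectral equivalence results

For a bounded function or vector field $u$, put $o_E(u)=s_E^{-1/2}\operatorname{osc}_Eu$. For bounded $\psi\in X$, put
$$|||\psi|||^2=\|\nabla_h\psi\|^2+\sum_Eo_E(\psi)^2.$$

**Lemma 4.1.** For bounded $\psi\in X$ we have $c_h(\Pi\psi,\Pi\psi)\lesssim|||\psi|||^2$. Conversely, every $p\in Y_h$ equals $\Pi\psi$ for a piecewise affine $\psi\in X$ with $|||\psi|||^2\lesssim c_h(p,p)$.

*Proof.* The jumps inside $E$ have mean zero, so $\sum_e(\Pi\psi)_e|e|\nu_e=\int_E\nabla_h\psi$. The first assertion follows from (2.6).

For the second, work in one cell. Choose an affine $\ell$ with $|E|\nabla\ell=\sum_ep_e|e|\nu_e$. For $z,z'\in E$, let $d$ be the width of $E$ perpendicular to $z-z'$. Convexity gives
$$\sum_e|e|\,|\nu_e\cdot(z-z')|=2d\,|z-z'|\le4|E|.$$
Since $\sum_e|e|\nu_e=0$, it follows that $\operatorname{osc}_E\ell\le4\operatorname{osc}_Ep$. By (2.6), we may subtract $\ell$ and assume that $\sum_ep_e|e|\nu_e=0$.

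Use the coordinates of Section 2.1, with origin at $z_E$. The abscissae of the vertices then satisfy $|x_i|\simeq h_E$. Write $p_i=p_{z_iz_{i+1}}$, and on the triangle $z_Ez_iz_{i+1}$ set
$$\psi=p_i+\frac{2\beta_i}{x_ix_{i+1}}\Big(x-\frac{x_i+x_{i+1}}2\Big).$$
The mean on the outer edge is $p_i$. The jump across $z_Ez_i$ has mean zero exactly when
$$\beta_i-\beta_{i-1}=x_i(p_i-p_{i-1}).$$
These cyclic equations are solvable, because their right sides sum to $-\sum_ip_i(x_{i+1}-x_i)=0$. Taking $\beta_1=0$ gives $|\beta_i|\lesssim h_E\operatorname{osc}_Ep$. Thus $|\nabla_h\psi|\lesssim h_E^{-1}\operatorname{osc}_Ep$ and $\operatorname{osc}_E\psi\lesssim\operatorname{osc}_Ep$, as required. ∎

**Lemma 4.2.** Let $\Lambda\le H\le H_0$.

(i) For $\zeta\in V_H$ we have $|||\zeta|||\lesssim\|\nabla\zeta\|$.

(ii) Every piecewise affine $\psi\in X$ can be written as $\psi=\zeta+\sum_j\chi_j$, where $\zeta\in V_H$, each $\chi_j\in X$ is bounded and supported in $Q_j$, and
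$$\|\nabla\zeta\|^2+\sum_j|||\chi_j|||^2\lesssim|||\psi|||^2.$$

*Proof.* (i) We have $o_E(\zeta)^2\le|E|\sup_E|\nabla\zeta|^2$. By (2.2), the cells meeting a coarse triangle have total area $O(H^2)$. Sum over the coarse triangles.

(ii) Take $W$ and $G$ from Theorem 3.4. Let $\zeta$ be a Clément interpolant of $-G_{11}$ on $\Omega_H$, so that
$$\|\zeta+G_{11}\|+H\|\nabla\zeta\|\lesssim H\|\nabla G\|.$$
Put $\chi=\psi-\zeta$ and $\widetilde G=G+\zeta I$. Then $\nabla_hW=\chi I+\widetilde G$, so $W$ is a potential of $\chi$. Since $\psi+G_{11}=\partial_xW_1$, estimate (3.3) and part (i) give
$$|||\chi|||+\|\nabla\zeta\|+\|\nabla\widetilde G\|+H^{-1}\big(\|\chi\|+\|\widetilde G\|\big)+H^{-2}\|W\|\lesssim|||\psi|||.\tag{4.3}$$

Choose $f_j\in C_c^\infty(Q_j)$ with $\sum_jf_j=1$ and $|\nabla^kf_j|\lesssim H^{-k}$ for $k\le2$. Define
$$\chi_j=f_j\chi+\nabla f_j\cdot W.$$
These functions lie in $X$ by Lemma 3.1(ii), and they sum to $\chi$. The product rule and (4.3) give $\sum_j\|\nabla_h\chi_j\|^2\lesssim|||\psi|||^2$.

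It remains to bound the oscillations. For any bounded $u$,
$$h_Es_E^{-1/2}\sup_E|u|\le h_E\,o_E(u)+\|u\|_E.\tag{4.4}$$
As $h_E\lesssim H$, this implies
$$o_E(\chi_j)\lesssim o_E(\chi)+H^{-1}\|\chi\|_E+H^{-1}o_E(W)+H^{-2}\|W\|_E.\tag{4.5}$$

For every segment $L\subset E$ and every $g\in H^1(E)$,
$$\int_L|g|\lesssim s_E^{1/2}\big(\|g\|_E+h_E\|\nabla g\|_E\big).\tag{4.6}$$
Indeed, by John's theorem an affine map takes $E$ to a convex set lying between concentric discs of radii $1$ and $2$. The trace inequality on segments is uniform for such sets, and the linear part of the inverse map has norm at most $h_E$.

Every point of $E$ is joined to $z_E$ by a segment within one triangle, and $W$ is single-valued at $z_E$. Integrate $\nabla_hW=\chi I+\widetilde G$ along this segment and use (4.4) and (4.6). We find
$$o_E(W)\lesssim h_E\,o_E(\chi)+\|\chi\|_E+\|\widetilde G\|_E+h_E\|\nabla\widetilde G\|_E .$$
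Insert this in (4.5), square and sum. Each cell meets boundedly many squares $Q_j$, so (4.3) completes the proof. ∎

**Theorem 4.3.** Let Assumption 2.1 hold, and let $\Lambda\le H\le H_0$. Then the preconditioner (4.1) satisfies
$$\operatorname{cond}(\mathsf B\mathsf C)\le C(\Omega,n,\kappa_\star,\kappa^\star).$$
The bound is independent of $H$, of $N$, and of the angles, edge lengths and aspect ratios of the cells.

*Proof.* Suppose that $p=\Pi\zeta+\sum_jp_j$. On each cell only boundedly many $p_j$ are nonzero. Lemmas 4.1 and 4.2(i) therefore give
$$c_h(p,p)\lesssim b_H(\zeta,\zeta)+\sum_jc_h(p_j,p_j).$$
By (4.2), $c_h(p,p)\lesssim(\mathsf B^{-1}p,p)$.

For the reverse inequality, lift $p$ to $\psi$ by Lemma 4.1, split $\psi$ by Lemma 4.2(ii), and put $p_j=\Pi\chi_j\in Y_j$. Then $p=\Pi\zeta+\sum_jp_j$, and
$$(\mathsf B^{-1}p,p)\lesssim\|\nabla\zeta\|^2+\sum_j|||\chi_j|||^2\lesssim|||\psi|||^2\lesssim c_h(p,p).\qquad∎$$

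### 4.2 Solution of the nodal system

**Corollary 4.4.** Under the hypotheses of Theorem 4.3, suppose that every square of side $H$ contains at most $M$ vertices, where $M\ge2$. Given $H$, $b$ and $\varepsilon\in(0,\frac12)$, one can compute $\tilde u\in V_h$ with $\|\tilde u-u_h\|_{a_h}\le\varepsilon\|u_h\|_{a_h}$ in
$$O\big(N\sqrt M+N\log M\,\log(N\rho/\varepsilon)\big)$$
exact arithmetic operations.

*Proof.* *The preconditioner.* By planarity and (2.2), $\dim Y_j\lesssim M$ and $\sum_j\dim Y_j\lesssim N$. The graph of $\mathsf C_j$ is a planar finite element graph with at most $n$ unknowns per element. Nested dissection factors such a matrix of order $k$ in $O(k^{3/2})$ operations, with $O(k\log k)$ fill [21].

We have $\dim V_H\simeq H^{-2}\lesssim N$, and $\Pi_H$ has boundedly many entries per row. Replace $\mathsf B_H^+$ by a standard symmetric V-cycle on the uniform hierarchy. This is spectrally equivalent and has linear cost. The setup then costs $O(N\sqrt M)$, and each application costs $O(N\log M)$.

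*The right-hand side.* Choose a spanning forest of the mesh graph whose roots are the boundary vertices. For a forest edge $e$ from a parent $z$ to a child $z'$, let $1_e\in V_h$ be the indicator of the subtree at $z'$. Then
$$(b,v)=\sum_e(b,1_e)\big(v(z')-v(z)\big)\qquad\forall v\in V_h.$$
Assigning each term to one cell containing $e$ defines $t^0$ in $O(N)$ operations. By (2.5),
$$|(b,1_e)|=|a_h(u_h,1_e)|\lesssim(\rho N)^{1/2}\|u_h\|_{a_h},\qquad\|t^0\|_*\lesssim\rho N\|u_h\|_{a_h}.$$

*Iteration and recovery.* Apply $O(\log(1/\theta))$ preconditioned conjugate gradient steps to (2.7), starting from zero. By Theorem 4.3, the result $\tilde p$ gives $\tilde t=t^0-\mathcal C\tilde p$ with $\|\tilde t-\mathcal Au_h\|_*\le\theta\|t^0\|_*$.

On each cell solve $a_h^E(\tilde u_E,\cdot)=\tilde t_E$, up to a constant. Define $\tilde u$ by summing, along the forest, the edge differences of $\tilde u_E$ in the assigned cells. Two applications of (2.5) give
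$$\|\tilde u-u_h\|_{a_h}\lesssim(\rho N)^{1/2}\max|\tilde u-u_h|\lesssim\rho N\|\tilde t-\mathcal Au_h\|_*\lesssim\theta(\rho N)^2\|u_h\|_{a_h}.$$
Take $\theta$ to be a small multiple of $\varepsilon(\rho N)^{-2}$. ∎

### 4.3 A converse

**Theorem 4.5.** Let $\Omega_h$ be any triangulation with $h\le H\le H_0$, and put $K=\operatorname{cond}(\mathsf B\mathsf C)$. Identify $V_h$ with the linear finite element space. Then
$$\min_{v_h\in V_h}\|\nabla(v-v_h)\|\lesssim\sqrt K\,H\,\|\nabla^2v\|\qquad\forall v\in H^2(\Omega)\cap H^1_0(\Omega).$$

*Proof.* Identify $Y_h$ with the Crouzeix–Raviart space, so that $c_h(\psi,\psi)\simeq\|\nabla_h\psi\|^2$. Let $\pi_0$ be the $L^2$ projection onto piecewise constants. Lemma 2.3 with unit coefficient gives
$$\pi_0\nabla v=\nabla v_h+J\nabla_h\psi,\qquad\|\nabla_h\psi\|^2=(J\nabla_h\psi,\nabla v),$$
for some $v_h\in V_h$ and $\psi\in Y_h$. Poincaré's inequality on convex sets gives $\|\nabla v-\pi_0\nabla v\|\lesssim h\|\nabla^2v\|$. It remains to bound $\nabla_h\psi$.

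The largest eigenvalue of $\mathsf B\mathsf C$ is at least one, since each local term is a $c_h$-orthogonal projection. Hence (4.2) provides a splitting $\psi=\Pi\zeta+\sum_j\psi_j$ with
$$\|\nabla\zeta\|^2+\sum_j\|\nabla_h\psi_j\|^2\lesssim K\|\nabla_h\psi\|^2.$$
We have $\nabla_h\Pi\zeta=\pi_0\nabla\zeta$ and $(J\nabla\zeta,\nabla v)=0$. Therefore
$$|(J\nabla_h\Pi\zeta,\nabla v)|\lesssim h\|\nabla\zeta\|\|\nabla^2v\|.$$

The support of each $\psi_j$ lies in a regular ball $B_j$ of radius comparable to $H$, and these balls have bounded overlap. The tangential component of $\nabla v$ vanishes on the straight sides of $D_j=\Omega\cap B_j$. Poincaré's inequality thus gives a constant vector $c_j$, normal to all those sides, with $\|\nabla v-c_j\|_{D_j}\lesssim H\|\nabla^2v\|_{D_j}$. Since
$$(J\nabla_h\psi_j,c_j)=\int_{\partial\Omega}\psi_j\,J\nu\cdot c_j=0,$$
we get $|(J\nabla_h\psi_j,\nabla v)|\lesssim H\|\nabla_h\psi_j\|\|\nabla^2v\|_{D_j}$. Summation yields $\|\nabla_h\psi\|\lesssim\sqrt KH\|\nabla^2v\|$. ∎

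## 5. Examples

**Cells of bounded aspect ratio.** The chord through $z_E$ chosen in Section 2.1 has length at least $|E|/(4h_E)$. The convex hull of this chord and the diameter shows that $\operatorname{dist}(z_E,\partial E)\gtrsim|E|/h_E$. Thus the angles of a fan triangle at its outer edge have sines $\gtrsim s_E^{-1}$. The nodal interpolation error has derivative $O(h_E)$ along every edge, so
$$\Lambda\lesssim\max_Eh_Es_E.$$
This covers the meshes of [2], and also allows arbitrarily short edges.

**Cut triangular meshes.** Let $\Omega_h$ satisfy Assumption 2.1 and subdivide a quasi-uniform, shape-regular triangulation of size $h_0$. The background interpolant gives $\Lambda\lesssim h_0$, whatever the cuts are. If each background triangle contains boundedly many cells, Corollary 4.4 applies with bounded $M$. Every background triangle may contain degenerate cells.

For these meshes, $a_h$ need not be uniformly equivalent to any graph Laplacian. Suppose that a cell inside an interior background triangle has vertices $(\pm a,0)$ and $(0,k)$, with $a\simeq h_0$. There is a background finite element function $v$ that equals $x/a$ on this cell and has energy $O(1)$. The vertex function $|v|$ has energy $\gtrsim a/k$, which is unbounded as $k\to0$. The energy of a graph Laplacian never increases when $v$ is replaced by $|v|$.

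**Cut Cartesian meshes.** The bound $\Lambda\lesssim h_0$ also holds for a background grid of squares of side $h_0$. In each square, subtract an affine function so that $|q|\lesssim h_0^2$, and interpolate linearly along the four sides. Write each interior vertex of $\mathcal T$ as a strictly positive convex combination of its neighbours, and extend $q_h$ by the same averaging relations.

For a unit vector $\xi$ and $|t|\le c/h_0$, the map $z\mapsto z+tq_h(z)\xi$ satisfies these relations and takes the four sides onto those of a strictly convex quadrilateral. Floater [16] proved that a convex combination map taking the boundary homeomorphically onto that of a convex region is injective, provided no interior edge is mapped into that boundary. Hence $1+t\,\xi\cdot\nabla q_h\ne0$ for all such $t$ and $\xi$. It follows that $|\nabla q_h|\lesssim h_0$.

**Clusters of degenerate cells.** No background mesh is needed. As in [15, 20], suppose that the cells of large aspect ratio lie in discs of radius comparable to $h$ whose doubles are disjoint. Use a cut-off to replace $q$ by its affine Taylor polynomial in each disc. The gradient changes by $O(h)$ and the Hessian remains bounded. Interpolation is now exact on the degenerate cells, so $\Lambda\lesssim h$.

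**Meshes that are not covered.** On sufficiently flat Babuška–Aziz triangulations, first order approximation in energy fails [5, 22]. By Theorem 4.5, the preconditioner (4.1) with $H\simeq h$ is not uniform on such families.

## 6. Conclusions

For the planar MFD method on convex cells with boundedly many vertices, approximation of quadratics is enough for a uniform two-level preconditioner of the edge system. Neither shape regularity nor nested meshes are required. When there are boundedly many vertices per coarse square, the nodal system can be solved in nearly linear time, and the aspect ratio enters only through a logarithm.

Our sufficient condition is in the maximum norm, whereas the necessary one is in the energy norm. We do not know whether the latter suffices. We have not treated contrast-independent bounds, rounding errors or three dimensions, and we have not obtained nearly linear cost on every planar mesh.
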